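# A first-step proof of the correlation formula for the local Dirichlet process

Claude

*Autonomous unpublished manuscript*

**Abstract** The central result on the local Dirichlet process (lDP) of Chung and Dunson is a closed form for the correlation between the random measures at two predictor values. We prove it by removing the first stick from both measures at once. After centering, the product of the two resulting identities is a linear equation for the covariance. No series is expanded or summed, there is no conditioning on the locations, and no property of the Dirichlet process is used. The only integrals needed are the first two moments of a beta distribution. The normalization of the weights and the clustering probability follow as consequences. Self-contained proofs of the marginal Dirichlet property and the truncation bound are also given.

**Keywords** Clustering probability · Correlation · Dependent Dirichlet process · Distributional equation · Stick-breaking

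## 1 Introduction

Many priors for predictor-dependent distributions are built from the stick-breaking form (Sethuraman 1994) of the Dirichlet process (DP) (Ferguson 1973). The strength of the dependence is usually summarized by the correlation between $G_{\mathbf x_1}(B)$ and $G_{\mathbf x_2}(B)$, the masses given to a set $B$ at two predictor values. In the local Dirichlet process (lDP) of Chung and Dunson (2011), each stick has a random location, and $G_{\mathbf x}$ uses only the sticks located near $\mathbf x$. Their Theorem 3, which we regard as the main theorem, states that

$$\operatorname{Corr}\{G_{\mathbf x_1}(B),G_{\mathbf x_2}(B)\}=\frac{2P(\alpha+1)}{(1+P)\alpha+2},$$

where $\alpha$ is the precision and $P$ is the relative overlap of the two neighborhoods.

Their proof starts from a series for the correlation given the locations, imported from Theorem 1 of Griffin and Steel (2006). They reindex this series by Bernoulli variables, average each term with the binomial theorem, and sum the result. Griffin and Steel (2010) treat a closely related prior, also by classifying the sticks that precede a given one. More recently, Franzolini et al. (2025) expressed such correlations, for a very wide class of priors, as ratios of tie probabilities. Those probabilities remain to be evaluated for each prior. Closed forms for other dependent DPs appear in Lee et al. (2024) and D'Angelo et al. (2025).

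The shortest earlier route known to us is the moment calculation used for kernel and probit stick-breaking (Dunson and Park 2008; Rodríguez and Dunson 2011), which also applies to the lDP. Before the moments of a single stick can be inserted, it takes four steps: (1) prove that the weights sum to one; (2) expand $G_{\mathbf x_1}(B)G_{\mathbf x_2}(B)$ as a double series, and use the normalization to eliminate the off-diagonal part; (3) factor the expectation of each diagonal term over the preceding sticks; (4) sum the resulting geometric series.

This article replaces those four steps with one linear equation. The tool is classical. Splitting off the first stick gives the distributional equation of Sethuraman (1994), and moments have been read from such equations by Vervaat (1979) for perpetuities and by Hjort and Ongaro (2005) for Dirichlet means. Our observation is that, as long as one neither conditions on the locations nor reindexes the local sticks, the lDP satisfies such an equation *jointly* in the predictor values. Centering it removes both cross terms from the covariance. The correlation formula is Chung and Dunson's, and only this route to it is offered as new.

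Section 2 records the first-step identity. Section 3 states the results for the lDP, and Sect. 4 comments on the scope of the argument. All proofs are in the Appendix.

## 2 Predictor-dependent stick-breaking priors

### 2.1 Stick-breaking with shared atoms

Let $G_0$ be a probability measure on a complete separable metric space $\Omega$ with Borel $\sigma$-algebra $\mathcal B$, and let $\mathcal X$ be the predictor space. Take atoms $\theta_h\overset{\text{iid}}{\sim}G_0$ and, independently of them, iid random functions $W_h:\mathcal X\to[0,1]$, for $h\ge1$. Put

$$G_{\mathbf x}=\sum_{h=1}^{\infty}W_h(\mathbf x)\prod_{l<h}\{1-W_l(\mathbf x)\}\,\delta_{\theta_h}.\tag{1}$$

The first $N$ weights add up to $1-\prod_{h\le N}\{1-W_h(\mathbf x)\}$, so $0\le G_{\mathbf x}(B)\le1$ for all $B\in\mathcal B$. We do not assume that the total mass is one.

### 2.2 The first-step identity

Let $G^+_{\mathbf x}$ be built in the same way from $(W_2,\theta_2),(W_3,\theta_3),\ldots$. Every term of (1) after the first has the factor $1-W_1(\mathbf x)$, so

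$$G_{\mathbf x}=W_1(\mathbf x)\,\delta_{\theta_1}+\{1-W_1(\mathbf x)\}\,G^+_{\mathbf x}\qquad\text{for all }\mathbf x\in\mathcal X.\tag{2}$$

By construction, $W_1$, $\theta_1$ and the collection $\{G^+_{\mathbf x}\}$ are mutually independent, and $\{G^+_{\mathbf x}\}$ has the same joint law as $\{G_{\mathbf x}\}$.

## 3 Local Dirichlet process

### 3.1 Formulation

Fix $\alpha>0$, $\psi>0$, a probability measure $H$ on a location space $\mathcal X'$, and a distance $d$. The neighborhood of $\mathbf x$ is the measurable set $\eta_{\mathbf x}=\{\mathbf x'\in\mathcal X':d(\mathbf x,\mathbf x')<\psi\}$. Following Chung and Dunson (2011), we assume throughout that neighborhoods have positive mass.

**Condition 1** $H(\eta_{\mathbf x})>0$ for every $\mathbf x\in\mathcal X$.

**Definition 1** Let $\Gamma_h\overset{\text{iid}}{\sim}H$, $V_h\overset{\text{iid}}{\sim}\text{Beta}(1,\alpha)$ and $\theta_h\overset{\text{iid}}{\sim}G_0$ be independent sequences. We write $\{G_{\mathbf x}\}\sim\text{lDP}(\alpha,G_0,H,\psi)$ for the collection (1) with

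$$W_h(\mathbf x)=V_h\,1(\Gamma_h\in\eta_{\mathbf x}).\tag{3}$$

An index with $\Gamma_h\notin\eta_{\mathbf x}$ contributes zero to the sum in (1) and a factor of one to the products. Deleting these indices gives exactly Eq. (7) of Chung and Dunson (2011), so the two definitions agree.

### 3.2 Moments and correlation

For $\mathbf x_1,\mathbf x_2\in\mathcal X$, possibly equal, write

$$P=\frac{H(\eta_{\mathbf x_1}\cap\eta_{\mathbf x_2})}{H(\eta_{\mathbf x_1}\cup\eta_{\mathbf x_2})},\qquad \kappa=\frac{2P}{(1+P)\alpha+2}.$$

**Theorem 1** *Let $\{G_{\mathbf x}\}\sim\text{lDP}(\alpha,G_0,H,\psi)$. Each $G_{\mathbf x}$ has mean $G_0$ and is almost surely a probability measure. For all $B_1,B_2\in\mathcal B$,*

$$\operatorname{Cov}\{G_{\mathbf x_1}(B_1),G_{\mathbf x_2}(B_2)\}=\kappa\,\{G_0(B_1\cap B_2)-G_0(B_1)G_0(B_2)\}.\tag{4}$$

*In particular, whenever $0<G_0(B)<1$,*

$$\operatorname{Corr}\{G_{\mathbf x_1}(B),G_{\mathbf x_2}(B)\}=\frac{2P(\alpha+1)}{(1+P)\alpha+2}.\tag{5}$$

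Formula (5) is Theorem 3 of Chung and Dunson (2011) at full strength. If $G_0(B)$ is $0$ or $1$, both variables are almost surely constant and no correlation is defined. Allowing two different sets in (4) costs nothing in the proof, and it yields their Theorem 2 with no further calculation.

**Corollary 1** *Given $\{G_{\mathbf x}\}$, draw $\phi_1\sim G_{\mathbf x_1}$ and $\phi_2\sim G_{\mathbf x_2}$ independently. The law of $(\phi_1,\phi_2)$ is the mixture of the laws of $(\theta_1,\theta_1)$ and $(\theta_1,\theta_2)$ with weights $\kappa$ and $1-\kappa$. Thus $\Pr(\phi_1=\phi_2)=\kappa$ when $G_0$ is non-atomic.*

Non-atomicity is part of Chung and Dunson's definition of a stick-breaking prior, and the mixture shows that the last assertion requires it.

### 3.3 Marginal distribution and truncation approximation

The two remaining theorems of Chung and Dunson (2011) play no part in the results above. We prove them for completeness. Their Theorem 1, which they deduce from Sethuraman's theorem, follows from higher powers of (2).

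**Theorem 2** *Under the lDP, $G_{\mathbf x}\sim\text{DP}(\alpha G_0)$ for every $\mathbf x\in\mathcal X$.*

The truncation $G^N_{\mathbf x}$ keeps the terms $h\le N$ of (1) and gives the leftover mass to the last of these atoms whose location is in $\eta_{\mathbf x}$. If there is no such atom, we allow $G^N_{\mathbf x}$ to be any probability measure. For a density kernel $k$, let $\mu_N(\mathbf x)$ and $\mu_\infty(\mathbf x)$ be the marginal laws of a single observation from $\int k(y,u)\,G(\mathrm du)$, with $G=G^N_{\mathbf x}$ and $G=G_{\mathbf x}$ respectively. Let $\|\cdot\|$ be the total variation norm, scaled so that probability measures have norm one.

**Theorem 3** *With $P_{\mathbf x}=H(\eta_{\mathbf x})$,*

$$\|\mu_N(\mathbf x)-\mu_\infty(\mathbf x)\|\le2(1-P_{\mathbf x})^N\le4\,\frac{\alpha+1}{\alpha}\Big(1-\frac{P_{\mathbf x}}{\alpha+1}\Big)^N.$$

The right-hand side is the bound in their Theorem 4.

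## 4 Discussion

The proof of Theorem 1 uses the special form (3) only to evaluate one ratio of moments, displayed in (7) below. It therefore applies to any prior of the form (1) with $E\{W_1(\mathbf x)\}>0$. For example, if the sticks at two predictor values have $\text{Beta}(1,\alpha)$ marginals and mixed moment $m$, it gives the correlation $(\alpha+1)^2m/\{2-(\alpha+1)m\}$. This is the formula in Theorem 1 of Lee et al. (2024). Proposition 5 of D'Angelo et al. (2025), on independent thinning with retention probabilities $\pi_1$ and $\pi_2$, is (5) with $P=\pi_1\pi_2/(\pi_1+\pi_2-\pi_1\pi_2)$.

The argument needs the sticks to be identically distributed. That property is lost on conditioning on the locations, which explains why the conditional correlation is an infinite series while the unconditional one solves a linear equation.

## Appendix

**Proof of Theorem 1** For $i=1,2$, define the bounded variables

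$$U_i=W_1(\mathbf x_i),\qquad \xi_i=1(\theta_1\in B_i)-G_0(B_i),\qquad D_i=G_{\mathbf x_i}(B_i)-G_0(B_i),$$

and define $D_i^+$ likewise from $G^+_{\mathbf x_i}$. Evaluating (2) at $B_i$ and subtracting $G_0(B_i)$ gives

$$D_i=U_i\,\xi_i+(1-U_i)\,D_i^+.\tag{6}$$

The pairs $(U_1,U_2)$, $(\xi_1,\xi_2)$ and $(D_1^+,D_2^+)$ are independent. The second has mean zero, and the third has the law of $(D_1,D_2)$.

Taking expectations in (6) gives $E(U_i)E(D_i)=0$, so $E(D_i)=0$ by Condition 1. Thus $G_{\mathbf x_i}$ has mean $G_0$. Its total mass is at most one and has mean one, so it equals one almost surely.

Now multiply the two identities (6) and take expectations. Each cross term has a single factor $\xi_i$ and vanishes. Hence the covariance $c=E(D_1D_2)$ satisfies

$$c=E(U_1U_2)\,E(\xi_1\xi_2)+E\{(1-U_1)(1-U_2)\}\,c,$$

that is,

$$c=\frac{E(U_1U_2)}{E(U_1+U_2)-E(U_1U_2)}\,\{G_0(B_1\cap B_2)-G_0(B_1)G_0(B_2)\}.\tag{7}$$

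The denominator is at least $E(U_1)>0$. With $u=H(\eta_{\mathbf x_1}\cup\eta_{\mathbf x_2})$, (3) gives

$$E(U_1U_2)=uP\,E(V_1^2),\qquad E(U_1+U_2)=u(1+P)\,E(V_1).$$

Since $E(V_1^2)/E(V_1)=2/(\alpha+2)$, the ratio in (7) is $2P/\{(1+P)(\alpha+2)-2P\}=\kappa$. This proves (4).

At equal predictor values $P=1$, so (4) gives $\operatorname{Var}\{G_{\mathbf x}(B)\}=G_0(B)\{1-G_0(B)\}/(\alpha+1)$ for every $\mathbf x$. Dividing the covariance by this variance gives (5). ∎

**Proof of Corollary 1** By Theorem 1,

$$\Pr(\phi_1\in B_1,\phi_2\in B_2)=E\{G_{\mathbf x_1}(B_1)G_{\mathbf x_2}(B_2)\}=\kappa\,G_0(B_1\cap B_2)+(1-\kappa)\,G_0(B_1)G_0(B_2).$$

So the law of $(\phi_1,\phi_2)$ agrees with the stated mixture on rectangles, and hence on $\mathcal B\otimes\mathcal B$. This $\sigma$-algebra contains the diagonal because $\Omega$ is separable. For non-atomic $G_0$, $\Pr(\theta_1=\theta_2)=0$. ∎

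**Proof of Theorem 2** We use a moment recursion of the kind in Hjort and Ongaro (2005). The generating function it produces is the one in the identity of Cifarelli and Regazzini (1990). Neither result is assumed.

Fix a measurable partition $B_1,\ldots,B_r$ of $\Omega$ and $t_1,\ldots,t_r\in[0,1]$. Put $a_j=\alpha G_0(B_j)$ and

$$Y=\sum_jt_jG_{\mathbf x}(B_j),\qquad Y^+=\sum_jt_jG^+_{\mathbf x}(B_j),\qquad Z=\sum_jt_j1(\theta_1\in B_j).$$

Splitting (2) according to whether $\Gamma_1\in\eta_{\mathbf x}$ gives

$$E(Y^n)=P_{\mathbf x}\,E[\{V_1Z+(1-V_1)Y^+\}^n]+(1-P_{\mathbf x})\,E(Y^n).$$

As $P_{\mathbf x}>0$, it follows that $E(Y^n)=E[\{V_1Z+(1-V_1)Y^+\}^n]$.

Write $(a)_n=a(a+1)\cdots(a+n-1)$, with $(a)_0=1$, and put $c_n=(\alpha)_nE(Y^n)/n!$. Expanding the power and using $E\{V_1^s(1-V_1)^{n-s}\}=s!\,(\alpha)_{n-s}/(\alpha+1)_n$, we get $(\alpha+n)c_n=\alpha\sum_{s=0}^nE(Z^s)c_{n-s}$. Equivalently,

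$$n\,c_n=\sum_{s=1}^n\Big(\sum_ja_jt_j^s\Big)c_{n-s}.$$

Since $0\le Y\le1$, the series $C(z)=\sum_nc_nz^n$ converges for $|z|<1$. The recursion says that $C'(z)=C(z)\sum_ja_jt_j/(1-t_jz)$. Together with $C(0)=1$, this gives $C(z)=\prod_j(1-t_jz)^{-a_j}$.

The coefficient of $z^n$ on each side is a polynomial in $t_1,\ldots,t_r$. Comparing these polynomials gives

$$E\prod_jG_{\mathbf x}(B_j)^{n_j}=\frac{\prod_j(a_j)_{n_j}}{(\alpha)_{n_1+\cdots+n_r}}.$$

These are the moments of the $\text{Dirichlet}(a_1,\ldots,a_r)$ law, in which a coordinate with $a_j=0$ is identically zero. Moments determine a law on $[0,1]^r$, so $G_{\mathbf x}\sim\text{DP}(\alpha G_0)$ by the definition of Ferguson (1973). ∎

**Proof of Theorem 3** Let $A$ be the event that none of $\Gamma_1,\ldots,\Gamma_N$ lies in $\eta_{\mathbf x}$, so that $\Pr(A)=(1-P_{\mathbf x})^N$. Off $A$, the measure $G^N_{\mathbf x}$ is a convex combination of $\delta_{\theta_1},\ldots,\delta_{\theta_N}$ with coefficients determined by the $\Gamma_h$ and $V_h$. Its conditional mean given those variables is then $G_0$. Since $E(G_{\mathbf x})=G_0$ by Theorem 1,

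$$\|E(G^N_{\mathbf x})-E(G_{\mathbf x})\|=\|E\{(G^N_{\mathbf x}-G_0)1_A\}\|\le2\Pr(A).$$

The laws $\mu_N(\mathbf x)$ and $\mu_\infty(\mathbf x)$ are obtained by applying the kernel $k$ to these two mean measures, which cannot increase their distance. The second inequality follows from $1-P_{\mathbf x}\le1-P_{\mathbf x}/(\alpha+1)$. ∎
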